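# The Cost of Stability for 3D Andrews Plots

Claude

*Autonomous unpublished manuscript*

**Abstract.** A 3D Andrews plot draws each point of a dataset in $\mathbb R^d$ as the graph of a closed plane curve, with no loss of distances. Strawn showed that the smoothest such plots come from principal components, observed that they are unstable, and left open how to mitigate this. We determine how much smoothness must be traded for stability. First, for datasets of at least $d$ points, a deterministic rule whose curves depend continuously on the data must exceed the optimal mean quadratic variation by a factor $(\lceil d/2\rceil^2+1)/2$ on some dataset. This constant is best possible for every $d\ge2$. Next, for datasets of at least $d(d+1)/2$ points, the factor still tends to infinity with $d$ when only the power spectra of the curves must be continuous. Finally, one random matrix, drawn independently of the data and then reused, removes the dependence on $d$. It gives plots whose expected mean quadratic variation is within $1+\varepsilon$ of optimal and whose root-mean-square Lipschitz constant is $O(1/\varepsilon)$, with no assumption on dimension, sample size or spectral gaps. The order $1/\varepsilon$ is optimal.

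## 1. Introduction

A plot is rarely drawn only once. Measurements get corrected, and the analyst compares the new picture with the old one. The comparison is informative only if a small change in the data produces a small change in the picture.

Andrews plots [1] represent data points by trigonometric polynomials. Strawn [15] introduced a version with plane curves, and used these curves as the curvatures of space curves called filaments. He proved that the smoothest plots assign the $k$th principal component to frequency $k$. These plots can jump. For the two data points $(1+\delta,0)$ and $(0,1)$, the first curve goes once around a circle when $\delta>0$, and twice when $\delta$ is slightly negative. The conclusion of [15] warns that frequency information may therefore be unreliable, and leaves the remedy to future work.

**Defining "stability".** We consider rules that choose a plot for every dataset. The weakest requirement we study is that the power of each curve at each frequency varies continuously with the data. A stronger one is that the curves themselves do. For rules that use a random seed, we ask for a Lipschitz bound in mean square, with the same seed used for both datasets. All our plots preserve distances exactly, so smoothness is the quantity being traded.

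**Contributions.**

1. We find the exact worst-case cost of continuity for deterministic rules on at least $d$ points (Theorem 1). Such a rule gains less than a factor of eight over a plot that ignores the data.
2. We show that the obstruction goes beyond the signs and phases of principal components. In high dimensions, with at least $d(d+1)/2$ points, continuity of the power spectra forces a rule to discard all low frequencies on some dataset of rank six (Theorem 2).
3. We construct a random rule with a dimension-free trade-off between expected smoothness and mean-square stability, and prove a matching lower bound (Theorem 3).

**Organization of this paper.** Section 2 reviews related work and fixes notation. Section 3 states the results, and Section 4 proves Theorems 1 and 2. Section 5 develops the random matrix estimates that Section 6 uses to prove Theorem 3. Section 7 treats filament plots, and Section 8 lists open questions.

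## 2. Background and preliminaries

### 2.1 Stability of principal components

**Perturbation bounds.** The Davis–Kahan theorem [3] controls eigenspaces in terms of spectral gaps, so it gives nothing in the example above. The spatial-spectral Andrews plots of Rimerman and Strawn [14] change the basis functions but still use the ordered principal components.

**Topological obstructions.** Ellis [7] studies unavoidable singularities of plane fitting and other data analytic operations. The closest precedent for Theorem 1 is due to Meulemans, Verbeek and Wulms [12]. They prove that no continuous choice of a line for planar data approximates the least squares residual within a bounded factor. Our cost is finite in each dimension, and the problem is to find it. The use of the Borsuk–Ulam theorem against continuous parameter selection follows DeVore, Howard and Micchelli [4].

**Randomized methods.** Multiplying a Gaussian matrix by a power of the data matrix is the basis of randomized subspace iteration [8], whose accuracy needs no spectral gap [13]. Lipschitz algorithms with shared randomness were studied by Kumabe and Yoshida [10]. Woodruff and Zhou [16] bound the total movement of an approximate principal subspace along a data stream. These low-rank results concern a prescribed rank. A plot depends on a complete orthonormal frame, so we must control all ranks at once, as well as the phases.

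### 2.2 Plotting rules

Let $\mathcal H$ be the space of real, $1$-periodic, absolutely continuous functions with mean zero and square integrable derivative. We give $\mathcal H$ and its powers the $L^2([0,1])$ norm. Put
$$\chi_{2k-1}=\sqrt2\cos(2\pi kt),\qquad \chi_{2k}=\sqrt2\sin(2\pi kt),\qquad \lambda_j=\lceil j/2\rceil^2.$$
The normalized quadratic variation $\mathrm{QV}(y)=(2\pi)^{-2}\|y'\|^2$ satisfies $\mathrm{QV}(\sum a_j\chi_j)=\sum\lambda_ja_j^2$. Let $\Pi_k$ project $\mathcal H^2$ onto the four-dimensional space of curves of frequency $k$.

A linear map $\Phi:\mathbb R^d\to\mathcal H^2$ is *admissible* if the $2d$ component functions of $\Phi[e_1],\dots,\Phi[e_d]$ are orthonormal. This is the constraint in the optimization program of [15]. It makes the projection of the plot onto every line an isometry.

For $X=(x_1\ \cdots\ x_N)\in\mathbb R^{d\times N}$, let $S=(XX^T)^{1/2}$ have eigenvalues $\sigma_1\ge\dots\ge\sigma_d$, and put $\sigma_k=0$ for $k>d$. Up to the factor $4\pi^2/N$, the mean quadratic variation is
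$$\mathcal E(\Phi;X)=\sum_{n=1}^N\mathrm{QV}(\Phi[x_n]).$$
By the main theorem of [15], its minimum over admissible maps is
$$\mathcal E_*(X)=2\mathcal V,\qquad\text{where } \mathcal V=\sum_{k=1}^dk^2\sigma_k^2. \tag{1}$$

Fix $d$ and $N$. A *rule* assigns an admissible $\Phi_X$ to each $X$. Its *picture* and its *ratio* are
$$Y(X)=(\Phi_X[x_1],\dots,\Phi_X[x_N])\in\mathcal H^{2N},\qquad \sup_{X\ne0}\frac{\mathcal E(\Phi_X;X)}{\mathcal E_*(X)}.$$
The rule is *continuous* if $Y$ is. We do not require continuity of $\Phi_X$ itself.

A *random rule* also depends on a seed whose law does not depend on $X$. Its ratio is defined using $\mathbb E\,\mathcal E(\Phi_X;X)$. It is *$L$-stable* if
$$\mathbb E\|Y(X)-Y(X')\|^2\le L^2\|X-X'\|_F^2\qquad\text{for all }X,X'.$$

For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ is the Frobenius norm, $M^+$ is the pseudoinverse, and $|M|=(M^*M)^{1/2}$. For random variables, $\|\xi\|_p=(\mathbb E|\xi|^p)^{1/p}$. The letter $C$ denotes absolute constants, which may change from line to line.

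### 2.3 Polar factors

A *polar factor* of $M$ is a matrix $U$ with $U^*U=I$ and $M=U|M|$. Both of our constructions use the following observation.

**Lemma 1.** *Let $T$ be an injective matrix and let $\beta>0$. For a real matrix $Z$, let $U$ be a polar factor of $M=T(ZZ^T)^{\beta/2}$. Then $UZ$ does not depend on the choice of $U$, and it is continuous in $Z$.*

*Proof.* The polar factor is determined on the range of $|M|$, which is the range of $Z$. If $Z_j\to Z$, every limit point of the corresponding $U_j$ is a polar factor of $M$. Compactness gives $U_jZ_j\to UZ$. ∎

For both constructions, $\mathcal E(\Phi_X;X)$ will depend only on $S$. By Lemma 1 it then suffices to bound it for invertible $S$.

## 3. Main results

The fixed map $\Phi[x]=\sum_kx_k(\chi_{2k-1},\chi_{2k})$ has ratio $d^2$. Our first result says exactly how much better a continuous rule can be.

**Theorem 1.** *For $N\ge d\ge2$, the infimum of the ratios of continuous rules is*
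$$\frac{\lceil d/2\rceil^2+1}{2}.$$

One might regard two pictures as the same when they differ only by rotations, time shifts or phases. The next result allows all such identifications.

**Theorem 2.** *For every $m\ge1$ there is a $d_0$ with the following property. Let $d\ge d_0$ and $N\ge d(d+1)/2$, and consider a rule for which all the functions $X\mapsto\|\Pi_k\Phi_X[x_n]\|^2$ are continuous. Then some $X$ of rank six satisfies*
$$\Pi_k\Phi_X[x_n]=0\qquad\text{for all }k\le m\text{ and }n\le N.$$
*In particular, the ratio is at least $(m+1)^2/36$.*

We now define the random rule. Let $K=\operatorname{diag}(1,2,\dots,10d)$. The seed is a $10d\times d$ matrix $G$ of independent standard complex Gaussians. Given $\beta$, let $U$ be a polar factor of
$$M=K^{-\beta}GS^\beta.$$
Identify $\mathbb R^2$ with $\mathbb C$ and set
$$\Phi_X[x](t)=\sqrt2\sum_{j=1}^{10d}(Ux)_j\,e^{2\pi \mathrm ijt}. \tag{2}$$
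The functions $z_k=\Phi_X[e_k]$ satisfy $\int z_k\bar z_l=2\delta_{kl}$ and $\int z_kz_l=0$, so $\Phi_X$ is admissible.

**Theorem 3.**

*(a) For all $d\ge2$, $N\ge1$ and $\beta\ge16$, the random rule (2) has ratio at most $1+C/\beta$ and is $C\beta$-stable, where $C$ is an absolute constant.*

*(b) Let $d,N\ge2$ and $0<\varepsilon\le1/6$. Every $L$-stable random rule with ratio at most $1+\varepsilon$ has $L\ge1/(15\varepsilon)$.*

**Example.** The digits dataset plotted in [15] has $d=64$. In this dimension, every continuous rule on at least $64$ points has ratio at least $512.5$. The bounds in Theorem 3 are the same for $d=64$ as for $d=2$.

Almost every fixed seed gives a continuous rule, by Lemma 1, and is therefore subject to Theorem 1. It is essential in Theorem 3 that the data are chosen independently of the seed.

## 4. Continuous rules and Schubert cells

This section proves Theorems 1 and 2. We begin with a general position lemma.

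Let $H\subset\mathbb R^n$ be a subspace of dimension $m$. Write $p_I(H)$ for its Plücker coordinates, indexed by $m$-sets $I$ and normalized by $\sum_Ip_I(H)^2=1$. Put
$$\lambda(I)=\sum_{j\in I}\lambda_j,\qquad c(H)=\min\{\lambda(I):p_I(H)\ne0\}.$$

**Lemma 2.** *Let $d=2q$ and $\tau_r=(q^2+1)\sum_{k\le r}k^2$. There is an $A\in GL_{2d}(\mathbb R)$ such that $c(A(V\oplus V))\le\tau_r$ for every $r\ge1$ and every $r$-dimensional subspace $V\subset\mathbb R^d$.*

*Proof.* The $a$th *pivot* $i_a$ of $H$ is the least $i$ for which the projection of $H$ to the first $i$ coordinates has rank $a$. The set $I$ of pivots has $p_I(H)\ne0$. Call $\sum_a(i_a-a)$ the *defect* of $H$. The subspaces with given pivots form a Schubert cell, whose codimension in the Grassmannian is the defect. An upper bound on the defect is an open condition, since rank is lower semicontinuous.

Suppose $H$ ranges over a smooth family $\mathcal M$. Then for almost every $B\in GL_n(\mathbb R)$, all the subspaces $BH$ have defect at most $\dim\mathcal M$. This is the usual general translate argument (compare [9]). The map $(B,H)\mapsto BH$ is a submersion, so the preimage of a cell of larger codimension has dimension less than $n^2$, and it projects to a null set of matrices.

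Let $J$ be a complex structure on $\mathbb R^d$. The planes $\operatorname{span}(v,Jv)$ form a copy of $\mathbb{CP}^{q-1}$, of real dimension $d-2$. Choose $B\in GL_d(\mathbb R)$ so that all their images have defect at most $d-2$, and put
$$A_0(x,y)=(B(x+Jy),\,y).$$
If $V=\mathbb Rv$, then $A_0(V\oplus V)$ has the same pivots as $B\operatorname{span}(v,Jv)$. By compactness, the defect bound for all lines persists near $A_0$. A generic $A$ near $A_0$ therefore has two properties: $A(V\oplus V)$ has defect at most $d-2$ for every line $V$, and defect at most $2(d-2)$ for every plane $V$.

For $r=1$, we get $i_1+i_2\le2q+1$. Hence $\lceil i_1/2\rceil+\lceil i_2/2\rceil\le q+1$, and $\lambda(I)\le q^2+1$.

For $r=2$, we use $\lambda_i\le(i+1)^2/4$. By convexity, the resulting bound is largest when the whole defect sits on the last pivot. Thus
$$\lambda(I)\le\tfrac14\left(4+9+16+(2d+1)^2\right)=d^2+d+\tfrac{15}2.$$
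This is at most $\tau_2=5d^2/4+5$ when $d\ge6$. When $d=2$, we have $\lambda(I)=10=\tau_2$. When $d=4$, the maximal pivot sets are $1238$, $1247$, $1256$, $1346$ and $2345$, and each has $\lambda(I)\le22<25=\tau_2$.

For $r\ge3$, choose a hyperplane $V'\subset V$. A set of coordinates that is a basis of the dual of $A(V'\oplus V')$ extends, by two more coordinates, to such a set for $A(V\oplus V)$. This adds at most $2d^2=8q^2\le\tau_r-\tau_{r-1}$ to $\lambda(I)$. Induction completes the proof. ∎

*Proof of Theorem 1.* Put $q=\lceil d/2\rceil$.

*Lower bound.* For a unit vector $v$, let $X_v$ be $vv^T$ padded with zero columns. Given a continuous rule, set
$$\psi(v)=\Phi_{X_v}[v]=\sum_{n\le d}v_n\,\Phi_{X_v}[v_nv].$$
The second expression shows that $\psi$ is continuous. It is odd because $X_{-v}=X_v$. By the Borsuk–Ulam theorem, there is a $v$ for which the first component of $\psi(v)$ is orthogonal to $\chi_1,\dots,\chi_{d-1}$. Both components have norm one, so
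$$\mathcal E(\Phi_{X_v};X_v)=\mathrm{QV}(\psi(v))\ge\lambda_d+\lambda_1=q^2+1.$$
On the other hand, $\mathcal E_*(X_v)=2$.

*Upper bound.* The construction works for every $N$. A rule for $\mathbb R^{2q}$ restricts to a rule for $\mathbb R^{2q-1}$, so assume $d=2q$. Let $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_{2d})$. For $H\subset\mathbb R^{2d}$, put $e(H)=\operatorname{tr}(\Lambda P_H)$, where $P_H$ is the orthogonal projection. Since $(P_H)_{jj}=\sum_{I\ni j}p_I(H)^2$,
$$e(\exp(-s\Lambda)H)=\frac{\sum_I\lambda(I)e^{-2s\lambda(I)}p_I(H)^2}{\sum_Ie^{-2s\lambda(I)}p_I(H)^2}.$$
On the compact family $H=A(V\oplus V)$ with $\dim V=r$, Lemma 2 bounds $\sum_{\lambda(I)\le\tau_r}p_I(H)^2$ away from zero. Given $\eta\in(0,1)$, we can therefore choose $s$ so large that $T=\exp(-s\Lambda)A$ satisfies
$$e(T(V\oplus V))\le\tau_{\dim V}+\eta\qquad\text{for all }V\ne0. \tag{3}$$

Let $O$ be an orthogonal polar factor of $M=T(S^\beta\oplus S^\beta)$, and define
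$$\Phi_X[x]=\Big(\sum_j(O(x,0))_j\chi_j,\ \sum_j(O(0,x))_j\chi_j\Big).$$
These maps are admissible, and the rule is continuous by Lemma 1 with $Z=X\oplus X$. Assume $S$ is invertible, and let $V_r$ be spanned by its first $r$ eigenvectors. Summation by parts gives
$$\mathcal E(\Phi_X;X)=\sum_{r=1}^d(\sigma_r^2-\sigma_{r+1}^2)\,e(O(V_r\oplus V_r)). \tag{4}$$

Let $P$ project onto $V_r\oplus V_r$, and let $Q$ project onto the orthogonal complement of $T(V_r\oplus V_r)$. Then
$$\|QM\|\le\|T\|\sigma_{r+1}^\beta,\qquad \big\||M|^{-1}P\big\|=\|(M^T)^{-1}P\|\le\|T^{-1}\|\sigma_r^{-\beta}.$$
Consequently $\|QOP\|\le\|T\|\|T^{-1}\|(\sigma_{r+1}/\sigma_r)^\beta$. The left side is the distance between the projections onto $O(V_r\oplus V_r)$ and $T(V_r\oplus V_r)$.

For large $\beta$, independently of $X$, (3) now gives $e(O(V_r\oplus V_r))\le\tau_r+2\eta$ whenever $\sigma_{r+1}^2\le(1-\eta)\sigma_r^2$. Every other term of (4) is at most $\eta\sigma_1^2\operatorname{tr}\Lambda$. Hence
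$$\mathcal E(\Phi_X;X)\le(q^2+1)\mathcal V+\eta(2+d\operatorname{tr}\Lambda)\sigma_1^2.$$
Since $\sigma_1^2\le\mathcal V$ and $\eta$ is arbitrary, the result follows from (1). ∎

For Theorem 2 we use a result of Dol'nikov and Karasev [6, Theorem 3, for quadratic forms and $k=6$]:

> For every $m$ there is a $d_0$ such that the following holds for $d\ge d_0$. Suppose that each six-dimensional subspace $V\subset\mathbb R^d$ carries $m$ quadratic forms, which depend continuously on $V$. Then on some $V$ all $m$ forms are multiples of the Euclidean form.

*Proof of Theorem 2.* Let $z_1,\dots,z_N$ list the vectors $e_i+e_j$ with $i\le j$, followed by zeros. For six-dimensional $V$, put
$$X_V=(P_Vz_1\ \cdots\ P_Vz_N),\qquad Q_k^V(z)=\|\Pi_k\Phi_{X_V}[P_Vz]\|^2.$$
A quadratic form is determined linearly by its values at the $z_n$. By hypothesis, $Q_k^V$ therefore depends continuously on $V$.

Choose $V$ on which $Q_1^V,\dots,Q_m^V$ are multiples of the Euclidean form. Each has rank at most four, so each vanishes. Thus $\mathcal E(\Phi_{X_V};X_V)\ge2(m+1)^2\|X_V\|_F^2$. Since $X_V$ has rank six, (1) gives $\mathcal E_*(X_V)\le72\|X_V\|_F^2$. ∎

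### 4.1 Discussion

The rules in Theorem 1 take the polar factor of a product of three matrices. The left one favors low frequencies, the right one favors leading principal components, and the middle one is in general position. Rule (2) has the same form. Its middle factor is random, and its weights are powers, which allows estimates that are uniform in $d$.

## 5. Singular vectors of weighted Gaussian matrices

Let $\beta\ge16$ and $\theta=1/\beta$. In this section $S$ is invertible. By rotation invariance of $G$, we may take $S=\operatorname{diag}(\sigma_1,\dots,\sigma_d)$. Write $D=K^{-\beta}$ and $F=S^\beta=\operatorname{diag}(f_1,\dots,f_d)$, and let $g_m$ be the columns of $G$. Take a singular value decomposition
$$M=DGF=\sum_{i=1}^ds_iu_iv_i^*,$$
where $s_1>\dots>s_d>0$ almost surely. Then $U=\sum_iu_iv_i^*$. Define
$$P_{ik}=|v_i(k)|^2,\qquad \mu_k=\sum_iP_{ik}\delta_{s_i^2},\qquad \operatorname{inv}_{kl}=\sum_{i'\le i}P_{ik}P_{i'l}.$$
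The matrix $(P_{ik})$ is doubly stochastic. For $k<l$, the number $\operatorname{inv}_{kl}$ measures how much the singular vectors put coordinates $k$ and $l$ in the wrong order.

We first dominate $S^2$ by a matrix that commutes with $|M|$. For $t>0$, let $\phi(t)$ be the least number with
$$F^2\preceq\phi(t)\,(I+M^*M/t).$$
This function is positive and nondecreasing. Put $w_i=\phi(s_i^2)^\theta$ and $W=\sum_iw_iv_iv_i^*$.

**Lemma 3.** *We have $S^2\preceq5W$.*

*Proof.* For $u>0$, let $Q_u$ project onto the span of the $v_i$ with $\phi(s_i^2)\le u$. If $Q_u\ne0$, let $t$ be the largest such $s_i^2$. Then $uI+F^2\preceq u(2I+M^*M/t)$. In all cases, therefore, $(uI+F^2)^{-1}\succeq Q_u/(3u)$. It follows that
$$S^{-2}=F^{-2\theta}=\frac{\sin\pi\theta}{\pi}\int_0^\infty(uI+F^2)^{-1}u^{-\theta}\,du\succeq\frac{\sin\pi\theta}{3\pi\theta}W^{-1}\succeq\frac15W^{-1}.\qquad∎$$

Next we isolate two columns. Fix $k\ne l$ and set
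$$B_t=\Big(tD^{-2}+\sum_{m\ne k,l}f_m^2g_mg_m^*\Big)^{-1},\qquad b(t)=\operatorname{tr}B_t,\qquad \zeta_m(t)=\frac{g_m^*B_tg_m}{b(t)}\quad(m=k,l).$$
The sum defining $B_t$ is a singular matrix, so $b$ is a decreasing bijection of $(0,\infty)$.

Condition on the other columns. Then the processes $\zeta_k$ and $\zeta_l$ are independent, and each $\zeta_m(t)$ is a convex combination of independent standard exponential variables. Jensen's inequality bounds the mean of any convex function of $\zeta=\zeta_m(t)$ by the mean for one exponential. Using also $\min(1,u/\zeta)\le2u/(u+\zeta)$, we obtain
$$\mathbb E\zeta=1,\quad \mathbb E\zeta^4\le24,\quad \mathbb E\zeta^{-1/2}\le\sqrt\pi,\quad \mathbb E\min(1,u/\zeta)\le Cu\log(e/u)\quad(0<u\le1). \tag{5}$$
Here $t$ may depend on the other columns.

By the Schur complement formula, the $\{k,l\}$ block of $(I+M^*M/t)^{-1}$ is $(I+A)^{-1}$, where $A_{mn}=f_mf_ng_m^*B_tg_n$. The diagonal entries of this block are $\int\frac t{x+t}\,d\mu_m(x)$. Since $A\succeq0$, we have $((I+A)^{-1})_{mm}\ge1/(1+A_{mm})$ and $\det(I+A)\ge A_{kk}$. Hence
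$$\int\frac{x}{x+t}\,d\mu_m(x)\le f_m^2b(t)\zeta_m(t)\qquad(m=k,l), \tag{6}$$
$$\mu_k((0,t])\le2\min\left(1,\ \frac{1+f_l^2b(t)\zeta_l(t)}{f_k^2b(t)\zeta_k(t)}\right). \tag{7}$$

**Lemma 4.** *For $k<l$, we have $\mathbb E\operatorname{inv}_{kl}\le8(f_l/f_k)^{1/2}$. This holds for every positive diagonal $D$, all weights $f_1\ge\dots\ge f_d>0$, and any number of rows that is at least $d$.*

*Proof.* Put $\rho=f_l/f_k$ and choose $t$ with $f_kf_lb(t)=1$. Then
$$\operatorname{inv}_{kl}\le\mu_l([t,\infty))+\mu_k((0,t])\le2\rho\zeta_l+2\sqrt{\rho(1+\rho\zeta_l)/\zeta_k}.$$
By (5), the expectation is at most $2\rho+2\sqrt{2\pi\rho}\le8\sqrt\rho$. ∎

The next lemma loses a factor that is exponential in $\beta$. This is harmless, because $W$ involves only the $\beta$th root of $\phi$.

**Lemma 5.** *The variable $\kappa=\sup_{t>0}\phi(t)b(t)$ satisfies $\mathbb E\kappa^2\le C^\beta$.*

*Proof.* We use two standard estimates. Let $\Xi$ be a standard complex Gaussian matrix of size $p\times10p$, let $\Xi'$ be one with $10p$ rows, and let $A$ be a fixed diagonal matrix. Then
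$$\big\|\,\|\Xi^+\|^2\big\|_{8p}\le C/p,\qquad \big\|\,\|\Xi'A\|^2\big\|_{8p}\le C\left(\|A\|_F^2+p\|A\|^2\right). \tag{8}$$
Indeed, for a fixed unit vector $x$, the variable $\|\Xi^+x\|^{-2}$ has the Gamma distribution with parameter $9p+1$. So $\mathbb E\|\Xi^+x\|^{16p}=p!/(9p)!\le p^{-8p}$. Similarly, $\|x^*\Xi'A\|^2$ is a weighted sum of independent exponentials, to which Bernstein's inequality applies. Both estimates follow by summing over a $1/2$-net, which for the unit sphere of $\mathbb C^n$ needs at most $25^n$ points.

For $1\le r\le d$, put
$$h_r=r^{1-2\beta},\qquad \ell_r=\max\Big(f_{r+1}^2,\ \frac1r\sum_{m>r}f_m^2\Big),$$
with $\ell_d=0$. The nonnegative variables $Z_r$ and $Z_r'$ below do not depend on $t$.

*Step 1: a bound for $\phi$.* Split the first $10r$ rows of $G$ as $(G_1\ G_2)$, where $G_1$ has $r$ columns. Split $F$ and $x\in\mathbb C^d$ accordingly. Then
$$\|G_1F_1x_1\|\le(10r)^\beta\|Mx\|+\|G_2F_2\|\,\|x\|,\qquad \|F_2x_2\|^2\le\ell_r\|x\|^2.$$
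Therefore
$$\phi(t)\le2\|G_1^+\|^2\left((10r)^{2\beta}t+\|G_2F_2\|^2\right)+\ell_r.$$
By (8) and Hölder's inequality,
$$\phi(t)\le C^\beta Z_r\,(t/h_r+\ell_r),\qquad \|Z_r\|_{4r}\le1. \tag{9}$$

*Step 2: a bound for $b$.* We claim that, for $r<d$,
$$b(t)\le C^\beta Z_r'\,(h_r/t+1/\ell_r), \tag{10}$$
where $Z_r'=1$ for $r<12$, and $\|Z_r'\|_{4\lfloor r/12\rfloor}\le1$ otherwise. The case $r<12$ follows from $b(t)\le\|D\|_F^2/t\le2/t$.

Let $p=\lfloor r/12\rfloor\ge1$. By the definition of $\ell_r$, the numbers $\min(1,f_m^2/\ell_r)$ sum to at least $r$. After removing $k$ and $l$, they sum to at least $10p$. Their vector therefore dominates a convex combination of indicator vectors of $10p$-sets. The trace of the inverse is convex and decreasing, so $b(t)$ is at most a fixed convex combination of terms
$$\operatorname{tr}\,(tD^{-2}+\ell_r\Xi\Xi^*)^{-1},$$
where $\Xi$ consists of $10p$ columns of $G$.

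We estimate each term by splitting the Gaussian matrix, as in [8]. Let $\Xi_1$ be the first $p$ rows of $\Xi$, let $\Xi_2$ be the rest, and split $D$ accordingly. For any vectors $x$ and $a$,
$$x^*(tD^{-2}+\ell_r\Xi\Xi^*)^{-1}x\le\|D(x-\Xi a)\|^2/t+\|a\|^2/\ell_r.$$
Take $x=e_j$, with $a=\Xi_1^+e_j$ for $j\le p$ and $a=0$ otherwise. Summing over $j$ bounds the trace by
$$\frac{\|D_2\|_F^2+\|D_2\Xi_2\|_F^2\,\|\Xi_1^+\|^2}{t}+\frac{p\|\Xi_1^+\|^2}{\ell_r}.$$
Here $\|D_2\|_F^2\le p^{1-2\beta}\le24^{2\beta}h_r$. Minkowski's inequality over the rows gives $\big\|\|D_2\Xi_2\|_F^2\big\|_{8p}\le18p\|D_2\|_F^2$. Together with (8), this proves (10).

*Step 3: choosing $r$.* Given $t$, take the least $r$ with $\ell_r\le t/h_r$. Then (9) gives $\phi(t)\le C^\beta Z_rt/h_r$. If $r=1$, use $b(t)\le2/t$. Otherwise $1/\ell_{r-1}<h_{r-1}/t\le4^\beta h_r/t$, and (10) gives $b(t)\le C^\beta Z_{r-1}'h_r/t$. Thus
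$$\kappa\le C^\beta\max_rZ_r\,\max_rZ_r'.$$
Finally,
$$\mathbb E\max_r(Z_r/2)^4\le1+\sum_r\mathbb E(Z_r/2)^{4r}\le2,$$
and likewise $\mathbb E\max_r(Z_r'/2)^4\le1+12\sum_{p\ge1}2^{-4p}\le2$. Cauchy–Schwarz completes the proof. ∎

**Lemma 6.** *For every $k$, we have $\mathbb E(W^2)_{kk}\le C\sigma_k^4$, and hence $\mathbb EW_{kk}\le C\sigma_k^2$. For $k<l$ and $\rho=f_l/f_k$, the quantity*
$$\mathcal I_{kl}=\iint\frac x{x+y}\,\phi(\max(x,y))^\theta\,d\mu_l(x)\,d\mu_k(y)$$
*satisfies*
$$\mathbb E\,\mathcal I_{kl}\le C\sigma_k^2\rho^2\min\big(\beta,\log(e/\rho)\big)^2.$$

*Proof.* Put $z(t)=f_k^2b(t)$, choosing any $l\ne k$ for the first claim. By Lemma 5,
$$\phi(t)^\theta\le\sigma_k^2\kappa^\theta z(t)^{-\theta},\qquad \|\kappa^\theta\|_{2\beta}\le C. \tag{11}$$
By (6), $\mathbb E\mu_k(\{z\le u\})\le2u$ for all $u>0$. Since $4\theta\le1/4$, this gives $\mathbb E\int z^{-4\theta}d\mu_k\le C$. The first claim follows by applying (11) and Cauchy–Schwarz to $(W^2)_{kk}=\int\phi^{2\theta}d\mu_k$.

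For the second claim, define $t_i$ by $z(t_i)=2^i$ for $i\in\mathbb Z$, and put $m_i=\mu_k((0,t_i])$. Let $n\ge0$ be least with $2^n\ge\rho^{-2}$. Split the integral according to whether $\max(x,y)$ lies in $[t_i,t_{i-1})$ for some $i\le n$, or lies below $t_n$. On the $i$th piece, $y<t_{i-1}$ and $\frac x{x+y}\le\frac{2x}{x+t_i}$. By (6) and (11), $\mathcal I_{kl}\le C\sigma_k^2\kappa^\theta\mathcal J$, where
$$\mathcal J=\sum_{i\le n}\rho^2\,2^{i(1-\theta)}\zeta_l(t_i)\,m_{i-1}+2^{-n\theta}m_n.$$

Let $1/p=1-\theta/2$, so that $p$ is conjugate to $2\beta$. The terms with $i\le0$ have total $L^p$ norm at most $C\rho^2$. For $0\le i\le n$, we have $\rho^22^i\le2$, and (7) gives
$$m_i\le2\big(1+2\zeta_l(t_i)\big)\min\big(1,2^{-i}/\zeta_k(t_i)\big).$$
By (5), the last factor has conditional $L^p$ norm at most $C(1+i)2^{-i(1-\theta/2)}$. It is conditionally independent of $\zeta_l$. Therefore
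$$\|\mathcal J\|_p\le C\rho^2\sum_{i=0}^n(1+i)2^{-i\theta/2}\le C\rho^2\min(\beta,1+n)^2.$$
Since $1+n\le C\log(e/\rho)$, Hölder's inequality finishes the proof. ∎

## 6. Smoothness and stability of the random rule

This section proves Theorem 3, in the notation of Section 5. The first two lemmas show that the singular vectors of $M$ nearly sort the principal components and the frequencies. Both bound displacements by inversions, in the spirit of Diaconis and Graham [5]. Put $R=\sum_ii\,v_iv_i^*$.

**Lemma 7.** *We have $\mathbb E\|RS\|_F^2\le(1+64/\beta)\mathcal V$.*

*Proof.* Let $Q_{il}=\sum_{i'\le i}P_{i'l}\in[0,1]$, so that $\sum_lQ_{il}=i$. Fix $r$, and put $m_i=\sum_{k\le r}P_{ik}\in[0,1]$ and $q_i=m_1+\dots+m_i=\sum_{l\le r}Q_{il}$. Expand the square, and group the remaining terms by their larger index:
$$i^2=\Big(\sum_lQ_{il}\Big)^2\le q_i^2+\sum_{l>r}2l\,Q_{il}.$$
For $h(u)=u(u+1)(2u+1)/6$ and $0\le m\le\min(1,u)$,
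$$h(u)-h(u-m)=mu^2+m(1-m)\Big(u+\frac{1-2m}6\Big)\ge mu^2.$$
Telescoping gives $\sum_im_iq_i^2\le h(r)=\sum_{k\le r}k^2$. Hence
$$\sum_{k\le r}\sum_ii^2P_{ik}\le\sum_{k\le r}k^2+\sum_{k\le r<l}2l\operatorname{inv}_{kl}.$$
Multiply by $\sigma_r^2-\sigma_{r+1}^2$, sum over $r$, and apply Lemma 4:
$$\mathbb E\|RS\|_F^2\le\mathcal V+16\sum_{k<l}l\,(\sigma_k^2-\sigma_l^2)(\sigma_l/\sigma_k)^{\beta/2}.$$
Since $(u-1)u^{-\beta/4}\le4/\beta$ for $u\ge1$, each summand is at most $4l\sigma_l^2/\beta$. ∎

**Lemma 8.** *We have $\mathbb E\|(KU-UR)S\|_F^2\le C\mathcal V/\beta^2$.*

*Proof.* Put $\Delta_i=\sum_j(j-i)^2|u_i(j)|^2$. By Lemma 3,
$$\|(KU-UR)S\|_F^2\le5\sum_iw_i\Delta_i.$$
We first show that, for every integer $r\ge1$,
$$\Big\|\sum_{i<2r,\ i\le d}\Delta_i\Big\|_2\le Cr^3/\beta^2. \tag{12}$$

Append $9d$ independent Gaussian columns to $G$, and replace $F$ by $F\oplus\eta I$. This makes $M$ square. As $\eta\to0$, its first $d$ left singular vectors converge, up to phase, to the $u_i$. So it suffices to prove (12) for the square matrix, with a constant independent of $\eta$. Lemma 4 now applies to $M^*$, whose column weights are $j^{-\beta}$.

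Fix $j$. Given the matrix, draw an index $I$ with probabilities $\Pr(I=i)=|u_i(j)|^2$. Set
$$a_l=\sum_{i\le I}|u_i(l)|^2\quad(l>j),\qquad a_l=\sum_{i\ge I}|u_i(l)|^2\quad(l<j).$$
These variables lie in $[0,1]$, and Lemma 4 gives $\mathbb Ea_l\le8\min(j/l,l/j)^{\beta/2}$. Double stochasticity gives
$$I\le j+\sum_{l>j}a_l,\qquad m+1-I\le\sum_{l\le m}a_l\quad(0\le m<j).$$
Taking $m=j-1$ and using $\beta\ge16$, we obtain
$$\|I-j\|_4\le C\sum_{l\ne j}\min(j/l,l/j)^{\beta/8}\le Cj/\beta.$$
If $j>4r$, take $m=3r$ instead. Markov's inequality then gives $\Pr(I<2r)\le24(3r/j)^{\beta/2}$.

By conditional Jensen, row $j$ contributes at most $\|(j-I)^2\mathbf 1_{I<2r}\|_2$ to the left side of (12). The total is at most
$$C\sum_{j\le4r}\frac{j^2}{\beta^2}+C\sum_{j>4r}j^2\Big(\frac{3r}j\Big)^{\beta/4}\le Cr^3\left(\beta^{-2}+(3/4)^{\beta/4}\right).$$
This proves (12).

The $w_i$ are nonincreasing. For $r\le d$, Ky Fan's inequality gives
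$$\frac r2w_r^2\le\sum_{i>r/2}w_i^2\le\sum_{k>r/2}(W^2)_{kk}.$$
From now on $r$ and $n$ range over the powers of two in $[1,d]$. By Lemma 6,
$$\|w_r\|_2\le Cr^{-1/2}\sum_{n\ge r/2}n^{1/2}\sigma_n^2.$$
Group the indices into blocks $r\le i<2r$, and apply Cauchy–Schwarz and (12):
$$\mathbb E\sum_iw_i\Delta_i\le\frac C{\beta^2}\sum_rr^{5/2}\sum_{n\ge r/2}n^{1/2}\sigma_n^2\le\frac C{\beta^2}\sum_nn^3\sigma_n^2\le\frac{C\mathcal V}{\beta^2}.\qquad∎$$

For stability, we treat a change in $S$ as a multiplicative perturbation of $M$, as in the relative perturbation theory of polar factors [11].

**Lemma 9.** *Along any deterministic smooth path of positive definite matrices $S$,*
$$\mathbb E\|\dot US\|_F^2\le C\beta^2\|\dot S\|_F^2.$$

*Proof.* Take $S$ diagonal at the time in question. The range of $U$ is always the range of $DG$, so $\dot U=U\Omega$ with $\Omega^*=-\Omega$. Also $\dot M=M\Theta$, where $\Theta=F^{-1}\dot F$. Differentiate $M=U|M|$, multiply by $U^*$, and subtract the adjoint. This gives
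$$\Omega|M|+|M|\Omega=|M|\Theta-\Theta^*|M|.$$
In the basis $(v_i)$, it reads
$$\Omega_{ij}=\frac{s_i\Theta_{ij}-s_j\overline{\Theta_{ji}}}{s_i+s_j}.$$
This formula defines a real-linear map $\Theta\mapsto\Omega(\Theta)$. By Lemma 3, $\|\Omega S\|_F^2\le5\sum_{i,j}|\Omega_{ij}|^2w_j$. We use two consequences:
$$\|\Omega(\Theta)S\|_F^2\le5\operatorname{tr}(\Theta^2W)\ \text{ if }\Theta=\Theta^*,\qquad \|\Omega(e_le_k^T)S\|_F^2\le20\,\mathcal I_{kl}. \tag{13}$$
The first holds because $|\Omega_{ij}|\le|\Theta_{ij}|$ for Hermitian $\Theta$. The second holds because $|\Theta_{ij}|^2=P_{il}P_{jk}$ for $\Theta=e_le_k^T$.

If $\dot S$ is diagonal, then $\Theta=\beta S^{-1}\dot S$. The required bound follows from (13) and Lemma 6.

Next let $\dot S=e_ke_l^T+e_le_k^T$ with $k<l$, and write $\rho=f_l/f_k=e^{-\tau}$. Then $\dot F=c\dot S$, where $c$ is the divided difference of $x^\beta$ at $\sigma_k$ and $\sigma_l$. Thus
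$$\Theta=\frac c{f_k}\left(\dot S+(\rho^{-1}-1)e_le_k^T\right).$$
By (13) and Lemma 6,
$$\mathbb E\|\dot US\|_F^2\le C\left(\frac{c\sigma_k}{f_k}\min(\beta,1+\tau)\right)^2.$$
Moreover, with limits understood at $\tau=0$,
$$\frac{c\sigma_k}{f_k}=\frac{1-e^{-\tau}}{1-e^{-\tau/\beta}}\le\frac{2\min(1,\tau)}{\min(1,\tau/\beta)}.$$
In each of the ranges $\tau\le1$, $1\le\tau\le\beta$ and $\tau\ge\beta$, the expression being squared is at most $4\beta$.

Finally, consider the quadratic form $\dot S\mapsto\mathbb E\|\dot US\|_F^2$. It is invariant under conjugation by diagonal sign matrices, since these commute with $S$ and preserve the law of $G$. It therefore has no cross terms between different off-diagonal pairs, or between such a pair and the diagonal. Adding the bounds above proves the lemma. ∎

*Proof of Theorem 3(a).* By (2), $\mathcal E(\Phi_X;X)=2\|KUS\|_F^2$. For invertible $S$, Lemmas 7 and 8 give
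$$\left(\mathbb E\|KUS\|_F^2\right)^{1/2}\le\left(\sqrt{1+64/\beta}+C/\beta\right)\sqrt{\mathcal V}.$$
Lemma 1 and Fatou's lemma extend this to all $S$. By (1), the ratio is at most $1+C/\beta$.

Now let $X$ follow a smooth path of matrices of rank $d$. Write $X=SO$ with $OO^T=I$, and put $Z=\dot XO^T$. Differentiating $S^2=XX^T$ gives, in an eigenbasis of $S$,
$$\dot S_{kl}=\frac{\sigma_lZ_{kl}+\sigma_kZ_{lk}}{\sigma_k+\sigma_l}.$$
Hence $\|\dot S\|_F\le\sqrt2\|\dot X\|_F$, which is the inequality of Araki and Yamagami [2]. Since $\|\dot UX\|_F=\|\dot US\|_F$, Lemma 9 yields
$$\mathbb E\|\dot UX+U\dot X\|_F^2\le C\beta^2\|\dot X\|_F^2.$$

Given any $X$ and $X'$, apply this to the segment between them, with the columns $\eta I_d$ appended to keep the rank equal to $d$. Integrate along the segment, and then let $\eta\to0$ using Lemma 1 and Fatou's lemma. If $U'$ is the polar factor for $X'$, we obtain
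$$\mathbb E\|Y(X)-Y(X')\|^2=2\,\mathbb E\|UX-U'X'\|_F^2\le C\beta^2\|X-X'\|_F^2.\qquad∎$$

*Proof of Theorem 3(b).* Let $\delta=16\varepsilon/3<1$. Take $X=\operatorname{diag}(1+\delta,1)$ and $X'=\operatorname{diag}(1,1+\delta)$, padded with zeros. Write $\psi_k=\Phi_X[e_k]$ and $\psi_k'=\Phi_{X'}[e_k]$. Each of these curves has squared norm $2$.

By (1), $\mathrm{QV}(\psi_1)+\mathrm{QV}(\psi_2)\ge10$ and $\mathcal E_*(X)=2(1+\delta)^2+8\le16$. Also $\mathrm{QV}(\psi_1)\ge2+3\|\psi_1-\Pi_1\psi_1\|^2$. Therefore
$$\mathcal E(\Phi_X;X)-\mathcal E_*(X)\ge6\delta\,\|\psi_1-\Pi_1\psi_1\|^2.$$
The left side has expectation at most $16\varepsilon=3\delta$, so $\mathbb E\|\Pi_1\psi_1\|^2\ge3/2$. In the same way, $\mathbb E\|\Pi_1\psi_2'\|^2\ge3/2$.

Bessel's inequality gives $\|\Pi_1\psi_1'\|^2+\|\Pi_1\psi_2'\|^2\le2$, so $\mathbb E\|\Pi_1\psi_1'\|^2\le1/2$. Comparing the first curves of the two pictures, we find
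$$\sqrt2\,\delta L\ge\left(\mathbb E\|(1+\delta)\psi_1-\psi_1'\|^2\right)^{1/2}\ge\sqrt{3/2}-\sqrt{1/2}.$$
This gives $L\ge1/(15\varepsilon)$. ∎

## 7. Consequences for filament plots

For $y\in\mathcal H^2$, let the Bishop frame $B_y$ solve
$$B_y'=A_yB_y,\qquad B_y(0)=I,\qquad A_y=\begin{pmatrix}0&y_1&y_2\\-y_1&0&0\\-y_2&0&0\end{pmatrix}.$$
The filament $\Gamma[y]$ of [15] starts at the origin, and its tangent is the first row of $B_y$.

**Proposition 10.** *We have $\sup_{0\le t\le1}\|\Gamma[y](t)-\Gamma[\tilde y](t)\|\le\|y-\tilde y\|$. Moreover, a deterministic rule with finite ratio is continuous if and only if its filaments depend continuously on $X$ in the uniform norm.*

*Proof.* The frames are orthogonal, and $(B_{\tilde y}^TB_y)'=B_{\tilde y}^T(A_y-A_{\tilde y})B_y$. At time $t$, this matrix has norm $\|y(t)-\tilde y(t)\|$. Two integrations give the inequality.

The map $\Gamma$ is injective. Indeed, the tangent $\mathbf T$ determines the other two rows through the linear equations $\mathbf N_i'=-\langle\mathbf T',\mathbf N_i\rangle\mathbf T$, and $y_i=\langle\mathbf T',\mathbf N_i\rangle$. For bounded $X$, a rule with finite ratio draws curves in a set $\{\mathrm{QV}\le c\}$. This set is compact in the $L^2$ norm, so $\Gamma$ maps it homeomorphically onto its image. ∎

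Thus Theorem 1 holds for filament plots with the same constant. The stability bound of Theorem 3(a) also holds for them, with each filament measured in the uniform norm.

## 8. Conclusions

The instability noted in [15] cannot be removed deterministically at a cost that is bounded in $d$. With a shared random seed it can be removed, in mean square, at an arbitrarily small expected cost. Several questions remain.

**Power spectra.** Theorem 2 gives no rate, because the theorem of [6] gives no explicit $d_0$. The best ratio for rules with continuous power spectra tends to infinity and is $O(d^2)$. We do not know its order.

**Deterministic Lipschitz rules.** We do not control the moduli of continuity of the rules that approach the constant in Theorem 1. It would be useful to find the best deterministic ratio for a prescribed Lipschitz constant.

**Bandwidth and tours.** Rule (2) uses frequencies up to $10d$, and we have not established the asymptotic tour property of [15] for it. We leave open whether the trade-off in Theorem 3 can be achieved with $(1+o(1))d$ frequencies, or together with that property.
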